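# NO-GAP SECOND-ORDER CONDITIONS FOR SPARSE, PURELY TIME-DEPENDENT CONTROL OF QUASILINEAR PARABOLIC PDEs WITHOUT TIKHONOV REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse, purely time-dependent control of a quasilinear parabolic equation in dimension $d\in\{2,3\}$ without a Tikhonov term, a case left open by Hoppe and Neitzel. Suppose that the controls are uniformly bounded, the diffusion coefficient is locally $C^{1,1}$ in the state, the target lies in $L^\infty(I,L^q)$ with $q>d$, and the heat flow of each actuator is bounded by $Ct^{-\gamma/2}$ with $\gamma<2$. If $\gamma+d/q<2$, then quadratic growth in the state is equivalent to a second-order condition, with the same optimal constant. For $\gamma>d/2$ this threshold is sharp up to equality: if $\gamma+d/q>2$, a stationary point whose Hessian is coercive in the state norm need not be a local minimizer. For locally Lipschitz, directionally differentiable coefficients we also characterize quadratic growth in the control. This is done in $L^1$ for bounded controls and actuators with square integrable densities, and in $L^2$, without control bounds, when a Tikhonov term is present.

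## 1. Introduction

We are concerned with second-order optimality conditions for the problem

$$\min_{u\in U_{\rm ad}}\ \hat J(u):=\frac12\|y_u-y_d\|^2_{L^2(I\times\Omega)}+\frac\alpha2\|u\|^2_{L^2(I,\mathbb R^m)}+\beta j(u),\tag{P}$$

where the state $y=y_u$ solves

$$\partial_ty-\nabla\cdot\xi(y)\mu\nabla y=Bu:=\sum_{i=1}^mu_ib_i\quad\text{on }I\times\Omega,\qquad y(0)=y_0,\tag{Eq}$$

with mixed boundary conditions. The functional $j$ is convex and continuous on $L^2(I,\mathbb R^m)$. The main examples are the seven sparsity functionals of Hoppe and Neitzel [18]: the norm $j_1(u)=\sum_i\|u_i\|_{L^1(I)}$, the norms of $\ell^1(L^2)$, $L^1(\ell^2)$, $\ell^2(L^1)$ and $L^2(\ell^1)$, and half the squares of the last two. Theorem 2.5 of [18] gives no-gap second-order conditions for $\alpha>0$, box constraints and $\xi\in C^{2,1}_{\rm loc}$. Our main subject is the *bang-bang case* $\alpha=0$, posed as an open problem in Section 4.4 of [18].

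Sparse control of PDEs by $L^1$-penalization goes back to [22], and directional sparsity to [17]. Second-order conditions for such functionals with semilinear parabolic equations are found in [4, 8]. For quasilinear parabolic equations we refer to [3, 7, 18], and for a quasilinear elliptic equation with a nonsmooth coefficient to [13]. The sufficient conditions in these quasilinear papers use a Tikhonov term.

Without that term, the theory has been developed for semilinear equations along two lines. The first measures growth by the linearized state $z_v$ and uses enlarged critical cones [6, 8, 10]. See [11, 15] for purely time-dependent controls and [9] for infinite horizons. Conditions that add the first and the second variation appear in [15]. The second line measures growth in $L^1$ and admits measures as directions [12, 23].

The first line rests on the estimate

$$|h''(u)v^2-h''(\bar u)v^2|\le o(1)\,\|z_v\|^2_{L^2(I\times\Omega)}\qquad\text{as }y_u\to y_{\bar u}\tag{1.1}$$

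for the tracking term $h$. As explained in [18], proving (1.1) for (Eq) in the same way would require that $\nabla\cdot\mu\nabla p_u$ be bounded and depend continuously on $u$ in $L^\infty$, where $p_u$ is the adjoint state. Casas and Mateos [10] also note that their method does not apply directly to quasilinear equations.

We avoid (1.1) and obtain three results.

- Theorem 2.4 characterizes quadratic growth in the state for every $\alpha\ge0$. It assumes bounded controls, $\xi\in C^{1,1}_{\rm loc}$, and one inequality between the singularity of the actuators and the integrability of $y_d$. In the setting of [18], this inequality holds for all actuators if $y_d$ is bounded. It holds for all targets if the actuators are volume or Neumann sources with bounded densities. No switching structure is assumed for the control.
- Theorem 2.5 shows that such an inequality is needed. In the full generality of [18], the sufficient condition suggested there for $\alpha=0$ does not imply local optimality.
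- Theorem 2.6 treats growth in the control for nonsmooth $\xi$. For $\alpha=0$ it carries the second line over to (P), given bounded controls and a mild condition on the actuators. For $\alpha>0$ it removes the control bounds of [18] without creating a two-norm gap.

The proofs start from the classical Kirchhoff transformation. It yields an exact formula for $\hat J(u)-\hat J(\bar u)$ that contains the adjoint state at $\bar u$ only. We do not bound the Hessian by $\|z_v\|_{L^2}^2$. We bound only the cubic remainder, and its third factor compensates for the possible unboundedness of $\nabla\cdot\mu\nabla\bar p$. The tools are duality estimates of the kind used for reaction-diffusion systems [5, 21] and a maximal function argument in the style of Hedberg [16].

## 2. Problem setting and main results

### 2.1. Notation and assumptions

Let $I=(0,T)$ and $Q=I\times\Omega$. Function spaces without a domain refer to $\Omega$, the subscript $D$ indicates zero values on $\Gamma_D$, and $V:=W^{1,2}_D$. A prime on an exponent denotes its conjugate. We write $\|\cdot\|_{r,\sigma}$ for the norm of $L^r(I,L^\sigma)$ and $\|\cdot\|_\sigma$ for that of $L^\sigma(Q)$. The space $\mathcal M=C(\bar I,\mathbb R^m)^*$ of measures contains $L^1(I,\mathbb R^m)$ isometrically. The following assumptions hold throughout.

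**Assumption 2.1.** $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded domain, $\Gamma_N\subset\partial\Omega$ is relatively open, and $\Gamma_D=\partial\Omega\setminus\Gamma_N$. The set $\Omega\cup\Gamma_N$ is Gröger regular with volume-preserving charts. The matrix function $\mu$ is measurable, symmetric, bounded and uniformly positive definite. With $A:=-\nabla\cdot\mu\nabla$, the map $A+1\colon W^{1,p}_D\to W^{-1,p}_D$ is an isomorphism for a fixed $p\in(d,4)$.

**Assumption 2.2.** The function $\xi\colon\mathbb R\to[\xi_\bullet,\xi^\bullet]\subset(0,\infty)$ is locally Lipschitz and has directional derivatives $\xi'(y;z)$ everywhere.

**Assumption 2.3.** We have $\alpha,\beta\ge0$, $b_i\in W^{-1,p}_D$, and $y_d\in L^\infty(I,L^q)$ for some $q\in(d,\infty)$. The exponent $s\in(2,\infty)$ satisfies $2/s+d/p<1$, and $y_0\in(W^{-1,p}_D,W^{1,p}_D)_{1-1/s,s}$. The set $U_{\rm ad}\subset L^s(I,\mathbb R^m)$ is nonempty and convex, and $j\colon L^2(I,\mathbb R^m)\to\mathbb R$ is convex and continuous.

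The setting of [18] is a special case with $q=p$. We call $U_{\rm ad}$ *bounded* if it is bounded in $L^\infty(I,\mathbb R^m)$. We call it a *box* if it is given by $u_a\le u\le u_b$ with $u_a,u_b\in L^\infty(I,\mathbb R^m)$.

By Theorem 5.3 of [20], each $u\in L^s(I,\mathbb R^m)$ has a unique state

$$y_u\in W^{1,s}(I,W^{-1,p}_D)\cap L^s(I,W^{1,p}_D)\hookrightarrow C(\bar Q).$$

We say that the actuators have *order* $\gamma\in[0,2)$ if

$$\|e^{-tA}b_i\|_{L^\infty}\le Ct^{-\gamma/2},\qquad 0<t\le T,\quad i=1,\dots,m.$$

They always have order $1+d/p$, and volume or Neumann sources with bounded densities have order $1$; see Lemma 3.2.

### 2.2. Main results

Fix $\bar u\in U_{\rm ad}$ with state $\bar y$, and put $\bar a:=\xi(\bar y)$. The adjoint state $\bar p$ and the linearized state $z_v$ are defined by

$$-\partial_t\bar p+\bar aA\bar p=\bar y-y_d,\quad\bar p(T)=0,\qquad\qquad\partial_tz_v+A(\bar az_v)=Bv,\quad z_v(0)=0.$$

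Section 3.1 gives the precise meaning, also for $v\in\mathcal M$, and shows that $A\bar p\in L^r(I,L^q)$ for all $r<\infty$. The second variation of the tracking term is

$$\mathcal H(v):=\int_Q\big(z_v^2-\xi'(\bar y;z_v)\,z_v\,A\bar p\big)\,dx\,dt .$$

For smooth $\xi$, integration by parts shows that $\alpha\|v\|^2_{L^2}+\mathcal H(v)$ is the Hessian $f''(\bar u)v^2$ in formula (4.4) of [18].

We call $v$ *feasible* if $\bar u+v\in U_{\rm ad}$. For such $v$ let

$$\begin{aligned}E(v)&:=\int_I(B^*\bar p+\alpha\bar u)^Tv\,dt+\frac\alpha2\|v\|_{L^2}^2+\beta\big(j(\bar u+v)-j(\bar u)\big),\\ E'(v)&:=\int_I(B^*\bar p+\alpha\bar u)^Tv\,dt+\beta j'(\bar u,v).\end{aligned}$$

The functional $E$ is convex, $E(0)=0$, and $E\ge E'$. We call $\bar u$ *stationary* if $E(v)\ge0$ for all feasible $v$. By the sum rule for subdifferentials, this is the first-order condition (2.1) of [18]. Following [10], for $\tau>0$ we use the cones

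$$\begin{aligned}G^\tau&:=\{v\in L^2(I,\mathbb R^m):\ E'(v)\le\tau\|z_v\|_1\},\\ D^\tau&:=\{v\in L^2(I,\mathbb R^m):\ (B^*\bar p)_iv_i+\beta|\cdot|'(\bar u_i,v_i)\le\tau|v_i|\ \text{ a.e., for all }i\}.\end{aligned}$$

**Theorem 2.4** (No-gap conditions including the bang-bang case)**.** *Let $\alpha\ge0$, let $U_{\rm ad}$ be bounded, let $\xi\in C^{1,1}_{\rm loc}(\mathbb R)$, and let the actuators have order $\gamma$ with*

$$\gamma+\frac dq<2.\tag{2.1}$$

*Then the following statements are equivalent.*

*(a) There are $c,\epsilon>0$ such that*

$$\hat J(u)\ge\hat J(\bar u)+\frac c2\|y_u-\bar y\|_2^2\qquad\text{for all }u\in U_{\rm ad}\text{ with }\|y_u-\bar y\|_2\le\epsilon.$$

*(b) The control $\bar u$ is stationary, and there are $c,\tau,\epsilon>0$ such that*

$$\mathcal H(v)+2E(v)\ge c\|z_v\|_2^2\tag{2.2}$$

*for all feasible $v\in G^\tau$ with $\|z_v\|_2\le\epsilon$.*

*The suprema of the possible constants $c$ in (a) and (b) coincide. If $\alpha=0$, $j=j_1$ and $U_{\rm ad}$ is a box, all this remains true with $G^\tau\cap D^\tau$ in place of $G^\tau$.*

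The term $2E$ accounts for the curvature of the control cost and of the constraints. It is nonnegative at a stationary point. Hence, under the assumptions of the theorem, stationarity and

$$\mathcal H(v)\ge c\|z_v\|_2^2\qquad\text{for all feasible }v\in G^\tau\tag{2.3}$$

imply (a). This is a condition of the type asked for in Section 4.4 of [18], and it applies to all seven functionals considered there.

Condition (2.1) is automatic for actuators of order $1$. For arbitrary actuators it holds if $1/p+1/q<1/d$. It cannot be omitted.

**Theorem 2.5** (Sharpness)**.** *Let $d\in\{2,3\}$, $p\in(d,4)$, $q\in(d,\infty)$, and*

$$\max\Big\{\frac d2,\,2-\frac dq\Big\}<\gamma<1+\frac dp.$$

*There is an instance of (P) satisfying Assumptions 2.1–2.3, with $A$ the Dirichlet Laplacian on a ball, $\xi\in C^\infty$, $\alpha=0$, $\beta=1$, $j=j_1$, a box $U_{\rm ad}$ and actuators of order $\gamma$, that has a stationary point $\bar u$ with the following properties:*

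1. *$\mathcal H(v)=\|z_v\|_2^2$ for all $v$.*
2. *$\bar u$ is not a local minimizer in $L^\sigma(I,\mathbb R^m)$ for any $\sigma\in[1,\infty)$.*

Such a $\gamma$ exists whenever $1/p+1/q>1/d$. This includes every pair $q=p\in(d,4)$ allowed in [18].

For growth in the control we consider two cases.

- **(R)** $\alpha>0$ and $U:=L^2(I,\mathbb R^m)$. The set $U_{\rm ad}$ may be unbounded.
- **(M)** $\alpha=0$, $U:=\mathcal M$, the set $U_{\rm ad}$ is bounded, and $|\langle b_i,\phi\rangle|^2\le C\|\phi\|_{L^2}\|\phi\|_V$ for all $\phi\in V$ and all $i$.

By the multiplicative trace inequality, the last condition holds for actuators with densities in $L^2(\Omega)$ or $L^2(\Gamma_N)$.

We write $(t_n,v_n)\to v$ if $0<t_n\to0$, each $t_nv_n$ is feasible, and $v_n\to v$ weakly-$*$ in $U$. The second subderivative of $E$, cf. [4, 23], is

$$E''(v):=\inf\Big\{\liminf_{n\to\infty}\frac{2E(t_nv_n)}{t_n^2}:\ (t_n,v_n)\to v\Big\},\qquad\inf\emptyset=+\infty.$$

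**Theorem 2.6** (Growth in the control)**.** *Assume (R) or (M). If*

$$\hat J(u)\ge\hat J(\bar u)+\frac c2\|u-\bar u\|_U^2\qquad\text{for all }u\in U_{\rm ad}\text{ with }\|u-\bar u\|_U\le\epsilon\tag{2.4}$$

*holds with $c\ge0$ and $\epsilon>0$, then $\bar u$ is stationary and $\mathcal H(v)+E''(v)\ge c\|v\|_U^2$ for all $v\in U$.*

*Moreover, (2.4) holds with some $c,\epsilon>0$ if and only if $\bar u$ is stationary,*

$$\mathcal H(v)+E''(v)>0\qquad\text{for all }v\in U\setminus\{0\},\tag{2.5}$$

*and*

$$\liminf_{n\to\infty}t_n^{-2}E(t_nv_n)>0\qquad\text{whenever }(t_n,v_n)\to0\text{ and }\|v_n\|_U=1.\tag{2.6}$$

*In case (R), stationarity implies (2.6).*

Condition (2.6) is the nondegeneracy condition of [12, 23]. To compare with [18], consider a stationary point in case (R). There $E(tv)$ is the sum of the nonnegative terms

$$tE'(v),\qquad\frac\alpha2t^2\|v\|^2_{L^2},\qquad\beta\big[j(\bar u+tv)-j(\bar u)-tj'(\bar u,v)\big].$$

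Suppose that Assumption 3.1.2 of [18] holds on the critical cone $C_{\bar u}$, as required in the proof of Theorem 2.5 there. Its two parts then give $E''(v)=\alpha\|v\|_{L^2}^2+\beta j''(\bar u,v^2)$ on $C_{\bar u}$, while $E''=+\infty$ elsewhere. Thus (2.5) becomes the positivity condition of that theorem.

### 2.3. Plan of the proofs

Section 3 collects linear estimates that do not involve the cost functional. Section 4.1 uses them to expand $\hat J$. Theorems 2.4 and 2.6 are proved in Section 4.2, and Theorem 2.5 in Section 4.3.

## 3. Estimates on the linear level

We use the following known facts; see Section 2 and Theorems 2.9 and 4.6 of [14], the last of which is based on [2]. The semigroup $e^{-tA}$ is symmetric and sub-Markovian, and it is analytic on $L^\sigma$ for $1<\sigma<\infty$. The realization of $A$ in $L^\sigma$, with domain $\mathcal D_\sigma$, is the part of the $L^2$-realization if $\sigma\ge2$ and its closure if $\sigma<2$. For $0<t\le T$, the kernel of $e^{-tA}$ is bounded by $Ct^{-d/2}e^{-c|x-x'|^2/t}$, and

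$$\|e^{-tA}\|_{\mathcal L(L^\kappa,L^\sigma)}\le Ct^{-\frac d2(\frac1\kappa-\frac1\sigma)},\qquad1\le\kappa\le\sigma\le\infty.\tag{3.1}$$

Finally, $(A+1)^{-1/2}\colon W^{-1,p}_D\to L^p$ is an isomorphism.

### 3.1. Very weak solutions and duality

For a strictly positive $a\in C(\bar Q)$ let $L_a:=-\partial_t+aA$. Put

$$X_{r,\sigma}:=\{\phi\in W^{1,r}(I,L^\sigma)\cap L^r(I,\mathcal D_\sigma):\ \phi(T)=0\},\qquad X:=X_{2,2}\hookrightarrow C(\bar I,V).$$

**Lemma 3.1.** *Let $r,\sigma\in(1,\infty)$.*

1. *$L_a\colon X_{r,\sigma}\to L^r(I,L^\sigma)$ is an isomorphism.*
2. *For $g\in L^2(Q)$ there is a unique $K_ag\in L^2(Q)$ with $\int_QK_ag\,L_a\phi=\int_Qg\,A\phi$ for all $\phi\in X$. It satisfies*
$$\|K_ag\|_2\le(\min a)^{-1}\|g\|_2,\qquad\|K_ag\|_{r,\sigma}\le C(a,r,\sigma)\|g\|_{r,\sigma}.$$

For $\sigma\ge2$, the first part is essentially contained in Proposition 4.3 of [18]. We also need $\sigma<2$.

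*Proof.* Fix $t$. The operator $a(t)A$ with domain $\mathcal D_2$ is the self-adjoint operator in $L^2(\Omega,a(t)^{-1}dx)$ associated with the Dirichlet form of $A$. Its semigroup is therefore symmetric and sub-Markovian. By Lamberton's theorem [19], the generator of such a semigroup has maximal parabolic regularity on $L^\sigma$. Multiplication by $a(t)$ is an isomorphism of every $L^\sigma$, so it is compatible with taking parts and closures. Hence the $L^\sigma$-realization is $a(t)A$ with domain $\mathcal D_\sigma$.

The map $t\mapsto a(t)A\in\mathcal L(\mathcal D_\sigma,L^\sigma)$ is continuous on $\bar I$. A continuous family with constant domain whose members have maximal regularity has nonautonomous maximal regularity ([1], Theorem 7.1). Reversing time proves part 1.

Existence and uniqueness of $K_ag$ follow by transposition. For $\phi\in X$,

$$\int_QL_a\phi\,A\phi=\frac12\langle A\phi(0),\phi(0)\rangle+\int_Qa|A\phi|^2 .$$

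Thus $\|A\phi\|_2\le(\min a)^{-1}\|L_a\phi\|_2$, which gives the first bound. For $\psi\in L^\infty(Q)$, the function $\phi=L_a^{-1}\psi$ lies in all the spaces $X_{r,\sigma}$, since these are nested. By part 1,

$$\Big|\int_QK_ag\,\psi\Big|\le\|g\|_{r,\sigma}\|A\phi\|_{r',\sigma'}\le C\|g\|_{r,\sigma}\|\psi\|_{r',\sigma'}.$$

This gives the second bound. $\square$

In particular, $\bar p=L_{\bar a}^{-1}(\bar y-y_d)\in X$, and

$$W:=1+|A\bar p|\in L^r(I,L^q)\qquad\text{for all }r<\infty.$$

For $v\in\mathcal M$ we define $z^a_v\in L^2(Q)$ by

$$\int_Qz^a_v\,L_a\phi=\sum_{i=1}^m\int_{\bar I}\langle b_i,\phi(t)\rangle\,dv_i(t)\qquad\text{for all }\phi\in X.\tag{3.2}$$

We set $z_v:=z_v^{\bar a}$ and $\zeta_v:=z^1_v$. Since $X\hookrightarrow C(\bar I,V)$,

$$\|z_v\|_2\le C\|v\|_{\mathcal M}.\tag{3.3}$$

By the spectral theorem, $t\mapsto e^{-tA}b_i$ belongs to $L^2(Q)$. Integration by parts for Dirac measures, followed by superposition, gives

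$$\zeta_v(t)=\sum_{i=1}^m\int_{[0,t)}e^{-(t-t')A}b_i\,dv_i(t').\tag{3.4}$$

For two coefficients $a$ and $\tilde a$, (3.2) yields

$$z^a_v=z_v^{\tilde a}+K_a\big((\tilde a-a)z_v^{\tilde a}\big).\tag{3.5}$$

Applying this to $\bar a$ and $1$ in both orders, we obtain

$$C^{-1}\|\zeta_v\|_{r,\sigma}\le\|z_v\|_{r,\sigma}\le C\|\zeta_v\|_{r,\sigma},\qquad r,\sigma\in(1,\infty).\tag{3.6}$$

### 3.2. Estimates depending on the actuators

**Lemma 3.2.** *Every $b\in W^{-1,p}_D$ has order $1+d/p$. If $\langle b,\phi\rangle=\int_\Omega f\phi+\int_{\Gamma_N}g\phi$ with $f\in L^d$ and $g\in L^\infty(\Gamma_N)$, then $b$ has order $1$.*

*Proof.* Since $(A+1)^{-1/2}b\in L^p$, analyticity gives $\|e^{-tA}b\|_{L^p}\le Ct^{-1/2}$. The first claim now follows from (3.1), which also gives $\|e^{-tA}f\|_{L^\infty}\le Ct^{-1/2}$.

For $\phi\in L^\infty$ we have $e^{-tA}\phi\in\mathcal D_p\subset W^{1,p}_D\subset C(\bar\Omega)$. Thus the Gaussian bound for $e^{-tA}\phi$ holds on $\partial\Omega$ as well. The surface measure of the part of $\partial\Omega$ in a ball of radius $R$ is at most $CR^{d-1}$. Hence $\int_{\Gamma_N}|e^{-tA}\phi|\le Ct^{-1/2}\|\phi\|_{L^1}$, and duality finishes the proof. $\square$

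**Lemma 3.3.** *Let $Y=L^r(I,L^\sigma)$ with $r,\sigma\in[2,\infty)$, and suppose that each function $t\mapsto e^{-tA}b_i$ belongs to $Y$. Then $z_v\in Y$ for all $v\in\mathcal M$, and weak-$*$ convergence $v_n\to v$ in $\mathcal M$ implies $z_{v_n}\to z_v$ in $Y$.*

*Proof.* Extend $k_i(t)=e^{-tA}b_i$ by zero to $t\le0$. The map $t'\mapsto k_i(\cdot-t')$ is continuous from $\bar I$ to $Y$. It is therefore a uniform limit of finite sums $\sum_l\chi_l(t')y_l$ with $\chi_l\in C(\bar I)$ and $y_l\in Y$. Since $(v_n)$ is bounded, (3.4) gives the claims for $\zeta$. They carry over to $z$ by (3.5) and Lemma 3.1. $\square$

The next estimate is the only place where (2.1) enters.

**Proposition 3.4.** *Let the actuators have order $\gamma$ with (2.1), and let $M>0$ and $\kappa\in\{1,2\}$. There are $r\in(1,\infty)$ and $\nu,C>0$ such that*

$$\|z_v\|^{\kappa+1}_{(\kappa+1)r',(\kappa+1)q'}\le C\|z_v\|_\kappa^{\kappa+\nu}\qquad\text{whenever }\|v\|_{L^\infty}\le M.$$

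*Proof.* We first prove the estimate for $\zeta=\zeta_v$. Extend $v$ and $\zeta$ by zero outside $I$. Put $n(t)=\|\zeta(t)\|_{L^\kappa}$, and let $n^*$ be the Hardy–Littlewood maximal function of $n$. By (3.4) and $\gamma<2$, the functions $\zeta$, $n$ and $n^*$ are bounded independently of $v$.

For $t\in I$ and $0<h'\le T$,

$$\zeta(t)=e^{-h'A}\zeta(t-h')+\int_0^{h'}e^{-t'A}Bv(t-t')\,dt'.$$

We use (3.1) and average over $h'\in(h/2,h)$. This gives

$$\|\zeta(t)\|_{L^\infty}\le Ch^{-\frac d{2\kappa}}\,\frac1h\int_{t-h}^tn+Ch^{1-\frac\gamma2},\qquad0<h\le T.$$

The mean value of $n$ is bounded by $Cn^*(t)$, and also by $h^{-1/\kappa}\|\zeta\|_\kappa$. In each case we choose $h$ to balance the two terms. Since $n^*$ and $\|\zeta\|_\kappa$ are bounded, a fixed small factor ensures $h\le T$. We obtain

$$\|\zeta(t)\|_{L^\infty}\le Cn^*(t)^\vartheta,\qquad\|\zeta\|_\infty\le C\|\zeta\|_\kappa^{\vartheta_1},$$

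where

$$\vartheta=\frac{2-\gamma}{2-\gamma+d/\kappa},\qquad\vartheta_1=\frac{2-\gamma}{2-\gamma+(d+2)/\kappa}.$$

As $n\le n^*$ almost everywhere, it follows that

$$\|\zeta(t)\|^{\kappa+1}_{L^{(\kappa+1)q'}}\le n(t)^{\kappa/q'}\|\zeta(t)\|_{L^\infty}^{1+\kappa/q}\le Cn^*(t)^{\kappa+\nu_0},\qquad\nu_0=\frac{2-\gamma-d/q}{2-\gamma+d/\kappa}.$$

By (2.1), $\nu_0>0$. The maximal inequality with exponent $(\kappa+\nu_0)r'>1$ and the boundedness of $n$ give

$$\|\zeta\|^{(\kappa+1)r'}_{(\kappa+1)r',(\kappa+1)q'}\le C\int_In^{(\kappa+\nu_0)r'}\le C\|\zeta\|_\infty^{\nu_0}\int_In^\kappa\le C\|\zeta\|_\kappa^{\kappa+\nu_0\vartheta_1}.$$

For large $r$ we have $(\kappa+\nu_0\vartheta_1)/r'>\kappa$. This proves the estimate for $\zeta$.

If $\kappa=2$, the claim follows from (3.6). If $\kappa=1$, we use in addition that, for $1<\sigma<2$,

$$\|\zeta\|_1\le C\|z_v\|_\sigma\le C\|z_v\|_1^{2/\sigma-1}\|z_v\|_2^{2-2/\sigma}\le C\|z_v\|_1^{2/\sigma-1}.$$

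Taking $\sigma$ close to $1$ gives the claim with a smaller $\nu$. $\square$

## 4. Proofs of the main results

### 4.1. Auxiliary results on the increment of $\hat J$

For feasible $v$ put

$$\eta_v:=y_{\bar u+v}-\bar y,\qquad a_v:=\int_0^1\xi(\bar y+\theta\eta_v)\,d\theta\in C(\bar Q),\qquad\rho_v:=(a_v-\bar a)\eta_v.$$

Since $\bar y$ and $\xi$ are bounded and $\xi$ is locally Lipschitz,

$$|\xi(\bar y+h)-\xi(\bar y)|\le C|h|\quad\text{for all }h\in\mathbb R,\qquad\text{and hence}\qquad|\rho_v|\le C\eta_v^2.\tag{4.1}$$

**Lemma 4.1.** *For feasible $v$,*

$$z_v=\eta_v+K_{\bar a}\rho_v,\qquad\frac{\xi_\bullet}{\xi^\bullet}\|z_v\|_2\le\|\eta_v\|_2\le\frac{\xi^\bullet}{\xi_\bullet}\|z_v\|_2,\tag{4.2}$$

$$\hat J(\bar u+v)-\hat J(\bar u)=E(v)+\frac12\|\eta_v\|_2^2-\int_Q\rho_v\,A\bar p,\tag{4.3}$$

$$\|\eta_v\|_{L^\infty(I,L^2)}+\|\eta_v\|_{L^2(I,V)}\le C\|v\|_{L^2}.\tag{4.4}$$

*If $U_{\rm ad}$ is bounded and $r,\sigma\in(1,\infty)$, then*

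$$\|\eta_v\|_\infty\to0\quad\text{and}\quad\|\eta_v-z_v\|_{r,\sigma}=o(\|z_v\|_{r,\sigma})\qquad\text{as }\|z_v\|_2\to0.\tag{4.5}$$

*Proof.* Let $y=y_{\bar u+v}$, and let $\Phi$ be the primitive of $\xi$ with $\Phi(0)=0$. Then $\Phi(y)\in L^2(I,V)$, and

$$\int_Q\xi(y)\mu\nabla y\cdot\nabla\phi=\int_Q\Phi(y)A\phi\qquad\text{for }\phi\in X.$$

Moreover, $\Phi(y)-\Phi(\bar y)=a_v\eta_v$. Subtracting the two state equations and integrating by parts in time therefore shows that $\eta_v=z_v^{a_v}$. Now (4.2) follows from (3.5), applied to $\bar a$ and $a_v$ in both orders, and from the $L^2$-bound of Lemma 3.1.

Taking $a=a_v$ and $\phi=\bar p$ in (3.2) gives

$$\int_Q(\bar y-y_d)\eta_v+\int_Q\rho_vA\bar p=\int_I(B^*\bar p)^Tv.$$

Expanding the squares in $\hat J$ yields (4.3).

Next, $\eta=\eta_v$ solves

$$\partial_t\eta-\nabla\cdot\xi(y)\mu\nabla\eta=Bv+\nabla\cdot(\xi(y)-\xi(\bar y))\mu\nabla\bar y,\qquad\eta(0)=0.\tag{4.6}$$

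We test with $\eta$. By (4.1) and the inequalities of Hölder, Gagliardo–Nirenberg and Young, the last term contributes at most

$$C\|\nabla\bar y\|_{L^p}\|\eta\|_{L^2}^{1-d/p}\|\eta\|_V^{1+d/p}\le\delta\|\eta\|_V^2+C_\delta\|\nabla\bar y\|_{L^p}^{2/(1-d/p)}\|\eta\|_{L^2}^2$$

for any $\delta>0$. Since $2/(1-d/p)<s$, Gronwall's lemma gives (4.4).

If $U_{\rm ad}$ is bounded, the right-hand sides of (4.6) are bounded in $L^s(I,W^{-1,p}_D)$. Theorem 2.13 of [20] bounds the solutions of such linear problems with zero initial value in a Hölder space on $Q$, uniformly over all measurable coefficients with common bounds and ellipticity constant. So the functions $\eta_v$ form a relatively compact subset of $C(\bar Q)$. Together with (4.2), this gives the first statement in (4.5). The second follows from

$$\|\eta_v-z_v\|_{r,\sigma}\le C\|\rho_v\|_{r,\sigma}\le C\|\eta_v\|_\infty\|\eta_v\|_{r,\sigma}.\qquad\square$$

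**Proposition 4.2.** *Under the assumptions of Theorem 2.4 there are $\nu,\epsilon_0,C>0$ such that*

$$\Big|\hat J(\bar u+v)-\hat J(\bar u)-E(v)-\frac12\mathcal H(v)\Big|\le C\|z_v\|_2^{2+\nu}$$

*for all feasible $v$ with $\|z_v\|_2\le\epsilon_0$.*

*Proof.* We drop the index $v$. By (4.3), the expression to be estimated is

$$R=\frac12\int_Q\big(1-\xi'(\bar y)A\bar p\big)(\eta^2-z^2)-\int_Q\Big(\rho-\frac12\xi'(\bar y)\eta^2\Big)A\bar p.$$

Take $r$ from Proposition 3.4 with $\kappa=2$. For small $\epsilon_0$, (4.5) gives $\|\eta\|_\infty\le1$ and $\|\eta\|_{3r',3q'}\le2\|z\|_{3r',3q'}$. Since $\xi'$ is locally Lipschitz, $|\rho-\frac12\xi'(\bar y)\eta^2|\le C|\eta|^3$. By (4.1), (4.2) and Lemma 3.1,

$$\|\eta-z\|_{3r'/2,\,3q'/2}\le C\|\eta\|^2_{3r',3q'}.$$

Hölder's inequality and Proposition 3.4 now give

$$|R|\le C\int_QW\big(|\eta-z|\,|\eta+z|+|\eta|^3\big)\le C\|W\|_{r,q}\|z\|^3_{3r',3q'}\le C\|z\|_2^{2+\nu}.\qquad\square$$

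For Theorem 2.6, compactness takes the place of Proposition 3.4.

**Proposition 4.3.** *Assume (R) or (M). Then $\mathcal H$ is finite on $U$, and $(t_n,v_n)\to v$ implies*

$$\hat J(\bar u+t_nv_n)-\hat J(\bar u)=E(t_nv_n)+\frac{t_n^2}2\mathcal H(v)+o(t_n^2).$$

*Proof.* Since $q>d$, we can fix $r>2$ with $2r'(\frac14+\frac d{4q})<1$. Let $Y=L^{2r'}(I,L^{2q'})$ and $w_n=\eta_{t_nv_n}/t_n$. We claim that $z_v\in Y$ for all $v\in U$, and that $w_n\to z_v$ in $Y$.

In case (M), the assumption on $b_i$ and duality give $\|e^{-tA}b_i\|_{L^2}\le Ct^{-1/4}$. By (3.1),

$$\|e^{-tA}b_i\|_{L^{2q'}}\le Ct^{-\frac14-\frac d{4q}}.$$

Thus Lemma 3.3 applies to $Y$. The claim follows from that lemma, (3.3) and (4.5).

In case (R) we use the embeddings

$$L^\infty(I,L^2)\cap L^2(I,V)\hookrightarrow L^4(I,L^{2d'})\hookrightarrow L^3(Q)\cap Y.$$

The linear energy estimate for $\zeta_v$ and (3.6) give $z_v\in L^4(I,L^{2d'})$. By (4.4), the sequence $(w_n)$ is bounded in this space. From (4.1) and (4.2) we get

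$$\|w_n-z_{v_n}\|_{3/2}\le Ct_n\|w_n\|_3^2\to0.$$

Lemma 3.3 gives $z_{v_n}\to z_v$ in $L^2(Q)$. Hence $w_n\to z_v$ in $L^{3/2}(Q)$. Since $2r'<4$ and $2q'<2d'$, interpolation proves the claim.

In both cases $W\in L^r(I,L^q)$. Therefore $\mathcal H(v)$ is finite and $Ww_n^2\to Wz_v^2$ in $L^1(Q)$. Along any subsequence on which $w_n\to z_v$ almost everywhere, Assumption 2.2 gives

$$\frac{\rho_{t_nv_n}}{t_n^2}=w_n\int_0^1\frac{\xi(\bar y+\theta t_nw_n)-\xi(\bar y)}{t_n}\,d\theta\ \longrightarrow\ \frac12\xi'(\bar y;z_v)z_v\qquad\text{a.e.}$$

The left-hand side is bounded in modulus by $Cw_n^2$. Dominated convergence with convergent majorants, applied in (4.3), finishes the proof. $\square$

### 4.2. Proofs of Theorems 2.4 and 2.6

*Proof of Theorem 2.4.* For $c>0$, let $(\ast_c)$ be the statement that (2.2) holds for all feasible $v$ with $\|z_v\|_2$ sufficiently small, without restriction to a cone. Put $\mathcal H_c(v)=\mathcal H(v)-c\|z_v\|_2^2$.

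I. *Comparison of (a) and $(\ast_c)$.* By (4.2) and (4.5), the norms $\|\eta_v\|_2$ and $\|z_v\|_2$ tend to zero together, and $\|\eta_v\|_2=(1+o(1))\|z_v\|_2$. Let $0<c'<c$. By Proposition 4.2, (a) with constant $c$ implies $(\ast_{c'})$, and $(\ast_c)$ implies (a) with constant $c'$.

Moreover, $(\ast_c)$ implies stationarity. Indeed, for feasible $v$ and small $t>0$,

$$0\le t^2\mathcal H(v)+2E(tv)\le t^2\mathcal H(v)+2tE(v).$$

So $(\ast_c)$ implies (b) with constant $c$, for either cone. It remains to prove the converse, with the same $c$.

II. *Directions outside $G^\tau$.* Proposition 3.4 with $\kappa=1$ gives, for feasible $v$,

$$|\mathcal H_c(v)|\le C\|W\|_{r,q}\|z_v\|^2_{2r',2q'}\le C\|z_v\|_1^{1+\nu}.\tag{4.7}$$

If $v\notin G^\tau$, then $E(v)\ge E'(v)>\tau\|z_v\|_1$. Hence (2.2) holds for such $v$ once $\|z_v\|_2$ is small. Thus (b) implies $(\ast_c)$.

III. *The smaller cone.* We split the directions as in [10]. Let $\alpha=0$ and $j=j_1$, let $U_{\rm ad}$ be a box, and assume (b) on $G^\tau\cap D^\tau$. By step II, (2.2) holds for all feasible $v\in D^\tau$ with $\|z_v\|_2$ small.

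Suppose that $(\ast_c)$ fails. Then there are feasible $v_n$ with

$$\|z_{v_n}\|_2\to0,\qquad\mathcal H_c(v_n)+2E(v_n)<0.$$

By (4.7) and stationarity, $E(v_n)\to0$. Write $v_n=v_n^1+v_n^2$, where $v_n^1$ agrees with $v_n$ at those $(i,t)$ at which the inequality defining $D^\tau$ holds, and vanishes elsewhere. Both parts are feasible, and $v_n^1\in D^\tau$. Their supports are disjoint, so

$$E(v_n)=E(v_n^1)+E(v_n^2)\ge E(v_n^1)+\tau\|v_n^2\|_{L^1},\qquad E(v_n^1)\ge0.$$

It follows that $\|v_n^2\|_{L^1}\to0$, and (3.3) gives $\|z_{v_n^1}\|_2\to0$.

By (3.4) and (3.6), $z_{v_n}$ and $z_{v_n^1}$ are bounded in every $L^\sigma(Q)$ with $\sigma<\infty$. They therefore tend to zero in all these spaces. Since $W\in L^q(Q)$ and $q>2$, (3.3) yields

$$|\mathcal H_c(v_n)-\mathcal H_c(v_n^1)|\le C\|W(z_{v_n}+z_{v_n^1})\|_2\,\|z_{v_n^2}\|_2\le o(1)\,\|v_n^2\|_{L^1}.$$

For large $n$ we conclude that

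$$\mathcal H_c(v_n)+2E(v_n)\ge\mathcal H_c(v_n^1)+2E(v_n^1)\ge0,$$

a contradiction. $\square$

Given Proposition 4.3, the next proof is the abstract argument of [12, 23].

*Proof of Theorem 2.6.* Assume (2.4). Apply Proposition 4.3 to a constant feasible sequence $v_n=v$. Since $E(t_nv)\le t_nE(v)$, we obtain $E(v)\ge0$. For general $(t_n,v_n)\to v$, the same proposition gives

$$\mathcal H(v)+\liminf_{n\to\infty}\frac{2E(t_nv_n)}{t_n^2}\ge c\liminf_{n\to\infty}\|v_n\|_U^2\ge c\|v\|_U^2.$$

This proves the first assertion. If $c>0$, it also proves (2.5) and (2.6).

Conversely, let $\bar u$ be stationary with (2.5) and (2.6), and suppose that (2.4) fails for all $c,\epsilon>0$. Then there are $0<t_n\to0$ and $v_n$ with $\|v_n\|_U=1$ such that $t_nv_n$ is feasible and

$$\hat J(\bar u+t_nv_n)-\hat J(\bar u)<t_n^2/n.$$

After passing to a subsequence, $v_n\to v$ weakly-$*$ in $U$. Proposition 4.3 gives

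$$\mathcal H(v)+\limsup_{n\to\infty}\frac{2E(t_nv_n)}{t_n^2}\le0.$$

By (2.5), $v=0$. Then $\mathcal H(v)=0$, and the last inequality contradicts (2.6).

Finally, stationarity implies $E'(v)\ge0$ for feasible $v$. Hence $E(v)\ge\frac\alpha2\|v\|^2_{L^2}$, which gives (2.6) in case (R). $\square$

### 4.3. Limits of the second-order conditions: Proof of Theorem 2.5

We construct a family of targets that share the same stationary point and the same Hessian. The uniform boundedness principle then provides a target for which the cubic term dominates.

*Proof of Theorem 2.5.* I. *The data.* Let $\Omega$ be the unit ball, $A=-\Delta$ with Dirichlet conditions, $T=2$ and $y_0=0$. Choose a smooth $\xi$ with $1\le\xi\le3$ and $\xi(y)=1+y^2$ for $|y|\le1$. Let $m=2$ and

$$b_1=-b_2=b:=|x|^{-\gamma}.$$

Note that $1<\gamma<2$. Since $b=(d-\gamma)^{-1}\nabla\cdot(x|x|^{-\gamma})$ and $(\gamma-1)p<d$, we have $b\in W^{-1,p}_D$. Comparison with the heat flow on $\mathbb R^d$ gives

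$$0\le e^{-tA}b\le e^{t\Delta}|x|^{-\gamma}=t^{-\gamma/2}\Psi(x/\sqrt t),\qquad0<\Psi(x)\le C(1+|x|)^{-\gamma}.\tag{4.8}$$

So the actuators have order $\gamma$. Set

$$U_{\rm ad}=\{u:\ 2-\mathbf 1_{(0,1)}\le u_1\le3,\ \ 2\le u_2\le3\},\qquad\bar u=(2,2).$$

Then $\bar y=0$ and $z_v=\zeta_v$. Since $\xi'(0)=0$, we have $\mathcal H(v)=\|z_v\|_2^2$ for every target.

Consider the Banach space

$$P=\{\pi\in W^{1,\infty}(I,L^q)\cap L^\infty(I,\mathcal D_q):\ \pi(T)=0,\ \ \langle b,\pi(t)\rangle=0\text{ for a.e. }t\}.$$

Choose $\phi_0\in C_c^\infty(\Omega)$ with $\langle b,\phi_0\rangle=1$, and put $p^0=((t-1)_+-1)\phi_0$. For $\pi\in P$ define

$$y_d=(\partial_t-A)(p^0+\pi)\in L^\infty(I,L^q).$$

Then $\bar p=p^0+\pi$. All admissible controls are positive, so for feasible $v$,

$$E(v)=\int_I\Big((t-1)_+v_1+\big(2-(t-1)_+\big)v_2\Big)dt\ge0.$$

Thus $\bar u$ is stationary for every $\pi\in P$.

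II. *The test directions.* For $\ell=1/n$, $n\ge2$, let

$$v_\ell=\big(\mathbf 1_{(0,\ell^2)}-\mathbf 1_{(\ell^2,2\ell^2)},\,0\big).$$

These directions are feasible, $E(v_\ell)=0$, and $v_\ell\to0$ in every $L^\sigma(I,\mathbb R^2)$ with $\sigma<\infty$. The functions $\zeta_\ell=\zeta_{v_\ell}$ and $\eta_\ell=\eta_{v_\ell}$ do not depend on $\pi$.

Let $\sigma\in\{2,3\}$ and $\theta=\frac\gamma2-\frac d{2\sigma}$. Since $d/2<\gamma<2$, we have $0<\theta<1$. From (4.8) and analyticity,

$$\|e^{-tA}b\|_{L^\sigma}+t\|Ae^{-tA}b\|_{L^\sigma}\le Ct^{-\theta}.$$

Hence $\|\zeta_\ell(t)\|_{L^\sigma}\le C\ell^{2-2\theta}$ for $t\le4\ell^2$. For $t>4\ell^2$, the mean value zero of $v_\ell$ gives $\|\zeta_\ell(t)\|_{L^\sigma}\le C\ell^4t^{-1-\theta}$. Integrating in time and using (4.5), we find

$$\|\zeta_\ell\|_\sigma^\sigma\le C\lambda_\sigma,\qquad\|\eta_\ell-\zeta_\ell\|^\sigma_\sigma=o(\lambda_\sigma),\qquad\text{where }\lambda_\sigma:=\ell^{\sigma(2-\gamma)+d+2}.\tag{4.9}$$

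For small $\ell$ we have $|\eta_\ell|\le1$, so $\rho_{v_\ell}=\eta_\ell^3/3$. Since $Ap^0$ is bounded, (4.3) gives

$$\hat J(\bar u+v_\ell)-\hat J(\bar u)\le\lambda_2\Big(C-\frac13\Lambda_\ell(\pi)\Big),\qquad\Lambda_\ell(\pi):=\frac1{\lambda_2}\int_Q\eta_\ell^3A\pi.\tag{4.10}$$

Each $\Lambda_\ell$ is a bounded linear functional on $P$.

III. *The norms of $\Lambda_\ell$ are unbounded.* For $0<t<1$ put $Z_\ell(t,x)=\ell^{\gamma-2}\zeta_\ell(\ell^2t,\ell x)$. This is the integral over $(0,t)$ of the Dirichlet heat flow of $|x|^{-\gamma}$ in the ball of radius $1/\ell$. The Dirichlet heat kernels increase to the kernel of $\mathbb R^d$. Therefore, as $\ell\to0$,

$$Z_\ell(t,x)\uparrow Z(t,x):=\int_0^te^{t'\Delta}|x|^{-\gamma}\,dt',\qquad0<Z\le C\min\{1,|x|^{-\gamma}\}.$$

Fix $0\le\chi\in C_c^\infty(0,1)$ with $\chi\ne0$, and let $F(x)=\int_0^1\chi(t)Z(t,x)^3dt$. The function $F$ is positive and bounded, and it tends to zero at infinity.

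We claim that there is $\pi_0\in C_c^\infty(\mathbb R^d)$ with

$$\int_{\mathbb R^d}|x|^{-\gamma}\pi_0=0,\qquad c_0:=-\int_{\mathbb R^d}F\Delta\pi_0\ne0.$$

Otherwise the distribution $\Delta F$ would be a multiple of $|x|^{-\gamma}$. Then $F-c_1|x|^{2-\gamma}$ would be harmonic on $\mathbb R^d$ for some $c_1$. This function grows sublinearly because $0<2-\gamma<1$, so it would be constant. That is incompatible with $F>0$ and $F\to0$ at infinity.

For small $\ell$, the functions

$$\pi_\ell(t,x)=\ell^{2-d/q}\chi(t/\ell^2)\,\pi_0(x/\ell)$$

belong to $P$ and are bounded there. Also $\|A\pi_\ell\|_\infty\le C\ell^{-d/q}$. By (4.9) and Hölder's inequality, $\|\eta_\ell^3-\zeta_\ell^3\|_1=o(\lambda_3)$. Rescaling and dominated convergence therefore give

$$\Lambda_\ell(\pi_\ell)=\frac{\lambda_3}{\lambda_2}\,\ell^{-d/q}\big(c_0+o(1)\big)=\ell^{2-\gamma-d/q}\big(c_0+o(1)\big).$$

The exponent is negative, so $\|\Lambda_\ell\|_{P^*}\to\infty$.

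IV. *Conclusion.* By the uniform boundedness principle, there is $\pi\in P$ for which $(\Lambda_\ell(\pi))_\ell$ is unbounded. Replacing $\pi$ by $-\pi$ if necessary, we have $\Lambda_\ell(\pi)\to+\infty$ along a subsequence. For the corresponding target, (4.10) shows that $\hat J(\bar u+v_\ell)<\hat J(\bar u)$ for arbitrarily small $\ell$. $\square$

Two ranges of exponents are not decided by Theorems 2.4 and 2.5. One is the equality $\gamma+d/q=2$. The other occurs only for $d=3$ and consists of the orders $2-3/q<\gamma\le3/2$, for which the construction above does not apply.
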